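# The Marchenko–Pastur Edge in Margin Bounds for Linear Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far uniform margin bounds can be improved for $m$ linear classifiers which share a Hilbert–Schmidt preprocessor $T$ and are trained on $n$ examples each. Assuming only square-integrable inputs, we prove a bound with complexity penalty $(1+O(n^{-1/2}))\,\|T\|_{HS}\sqrt{\Lambda/n}/\gamma$. Here $\gamma$ is the margin, and $\Lambda$ is the upper edge of the Marchenko–Pastur law determined by the total covariance operator and the number of tasks. We then construct matching examples with prescribed covariance. Suppose that $n$ is large, that the spectrum has many more than $n$ nearly equal leading eigenvalues, and that its effective rank is much smaller than $mn$. Then the bound is asymptotically attained, including its leading constant, at all values of the empirical error and the penalty whose sum is at most one. We also obtain an asymptotically exact result for the covariance of a low-dimensional signal in high-dimensional noise. The lower bounds concern uniform error estimates, not the risk of the best algorithm.

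**Keywords:** multi-task learning, margin bounds, lower bounds, random matrices

## 1. Introduction

A preprocessor which is shared by many learning tasks can be estimated from all of their data. It can also be fitted to the sampling noise of all these tasks. This paper determines the size of the second effect for high-dimensional inputs, in the linear model of Maurer (2006a).

An isotropic example suggests the answer. Suppose that in each of $m$ tasks we observe $n$ random unit vectors in $\mathbb R^k$ with random labels. The label-weighted mean of a task then resembles a Gaussian vector with covariance $I/(kn)$. Along a fixed direction the $m$ means have root mean square $1/\sqrt{kn}$. Along their first principal direction, which a multi-task learner is free to select, they have root mean square close to

$$\frac1{\sqrt n}\left(\frac1{\sqrt k}+\frac1{\sqrt m}\right).$$

We show that a quantity of this kind bounds the estimation error for arbitrary input distributions, and that in high dimensions all of it can turn into classification error.

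Let $H$ be a real separable Hilbert space. Task $l\in\{1,\dots,m\}$ is a random pair $(X^l,Y^l)\in H\times\{-1,1\}$ with $E\|X^l\|^2<\infty$. The sample consists of $n$ copies $(X_i^l,Y_i^l)$ of each pair, all independent. A multi-classifier is given by a Hilbert–Schmidt operator $T$ and vectors $\mathbf v=(v^1,\dots,v^m)$, where always $\|v^l\|\le1$. Its error and its empirical error at margin $\gamma>0$ are

$$\mathrm{er}(\mathbf v\circ T)=\frac1m\sum_l\Pr\{Y^l\langle TX^l,v^l\rangle\le0\},\qquad \hat{\mathrm{er}}_\gamma(\mathbf v\circ T)=\frac1{mn}\sum_{l,i}\phi\!\left(\frac{Y_i^l\langle TX_i^l,v^l\rangle}{\gamma}\right),$$

where $\phi(t)=\min\{1,\max\{0,1-t\}\}$. With $Q_xz=\langle z,x\rangle x$, the total covariance operator is $C=m^{-1}\sum_lE[Q_{X^l}]$. We assume $C\ne0$ and write $\lambda_1\ge\lambda_2\ge\dots$ for its eigenvalues.

For inputs in the unit ball, Maurer (2006a) bounds $\mathrm{er}-\hat{\mathrm{er}}_\gamma$ uniformly by a confidence term and a penalty which can be made arbitrarily close to

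$$\frac{2\|T\|_{HS}}{\gamma\sqrt n}\sqrt{\|C\|_{HS}+\frac1m}. \tag{1}$$

We will replace the expression under the root by

$$\Lambda_m(C)=\inf_{t>\lambda_1}\left(t+\frac1m\sum_j\frac{t\lambda_j}{t-\lambda_j}\right). \tag{2}$$

This is the formula for the upper edge of the limiting spectrum of a sample covariance matrix built from $m$ observations with covariance $C$ (Marchenko and Pastur 1967, Silverstein and Choi 1995). In our setting each task counts as one observation. We also put

$$\kappa_n=\left(1-\frac{n^ne^{-n}}{n!}\right)^{-1}=1+O(n^{-1/2}).$$

These numbers decrease in $n$, with $\kappa_2<1.38$ and $\kappa_{100}<1.05$.

**Theorem 1** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, all $T$, $\mathbf v$ and $\gamma>0$ satisfy*

$$\mathrm{er}(\mathbf v\circ T)\le\hat{\mathrm{er}}_\gamma(\mathbf v\circ T)+\kappa_n\frac{\|T\|_{HS}}{\gamma}\sqrt{\frac{\Lambda_m(C)}n}+\sqrt{\frac{\ln(mn/\delta)}{2mn}}+\frac1{mn}.$$

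*If the inputs lie in the unit ball, then with probability at least $1-2\delta$ the same holds with $\sqrt{\Lambda_m(C)}$ replaced by*

$$\sqrt{\Lambda_m(\hat C)}+\sqrt{\frac{8\ln(1/\delta)}{mn}},\qquad\text{where }\hat C=\frac1{mn}\sum_{l,i}Q_{X_i^l}.$$

The second version can be computed from the eigenvalues of the Gramian by a one-dimensional minimization. We will see that

$$\lambda_1+\frac{\operatorname{tr}C}m\le\Lambda_m(C)\le\left(\sqrt{\lambda_1}+\sqrt{\frac{\operatorname{tr}C}m}\right)^2. \tag{3}$$

For inputs in the unit ball and $n\ge2$, the new penalty is therefore always smaller than (1). If $C=I/k$ on $\mathbb R^k$ and $m\ge k$, it is smaller by a factor of order $k^{1/4}$.

Our main result is a converse. Let $C^{[j]}$ be the operator obtained from $C$ by lowering its $j$ largest eigenvalues to $\lambda_j$.

**Theorem 2** *For every $\varepsilon\in(0,1)$ there is an integer $K$ with the following property. Let $m\ge1$ and $n\ge K$, and let $C$ be a nonnegative trace-class operator with*

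$$\lambda_{Kn}>0\qquad\text{and}\qquad\frac{\operatorname{tr}C}{\lambda_1}\le\frac{mn}K .$$

*Let $p,q\ge0$ with $p+q\le1$. Then there is a problem with $m$ identically distributed tasks, total covariance $C$ and $\|X^l\|^2\le K\operatorname{tr}C$, such that with probability at least $1-\varepsilon$ there exist a symmetric $T$, vectors $\mathbf v$ and a margin $\gamma>0$ with*

$$\hat{\mathrm{er}}_\gamma(\mathbf v\circ T)\le q+\varepsilon,\qquad\frac{\|T\|_{HS}}\gamma\sqrt{\frac{\Lambda_m(C^{[Kn]})}n}\le p+\varepsilon,\qquad\mathrm{er}(\mathbf v\circ T)\ge p+q-\varepsilon .$$

The constant $K$ depends only on $\varepsilon$, and the inputs lie in the unit ball if $\operatorname{tr}C\le1/K$. Under these hypotheses, if passing to $C^{[Kn]}$ changes $\Lambda_m$ by a factor close to one, then no increasing function of $\hat{\mathrm{er}}_\gamma$ and $\|T\|_{HS}/\gamma$ can improve asymptotically on the sum of the empirical error and our penalty, truncated at one. This is true even if the function is tailored to $C$, $m$ and $n$, and even at vanishing empirical error.

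To combine the theorems, define the worst-case estimation error

$$\Delta(C,m,n,\rho)=\sup\ E\Big[\sup_{\mathbf v,\ \|T\|_{HS}/\gamma\le\rho}\big(\mathrm{er}(\mathbf v\circ T)-\hat{\mathrm{er}}_\gamma(\mathbf v\circ T)\big)\Big],$$

where the outer supremum runs over all problems with total covariance $C$.

**Corollary 3** *Let $(C,m,n,\rho)$ vary so that $n\to\infty$, $\operatorname{tr}C/\lambda_1=o(mn)$, and $\lambda_{Kn}/\lambda_1\to1$ for every fixed $K$. Then*

$$\Delta(C,m,n,\rho)=\min\left\{1,\ \rho\sqrt{\Lambda_m(C)/n}\right\}+o(1).$$

The hypotheses describe data whose dimension is large compared with the sample of one task and small compared with the pooled sample. In this range the answer is not determined by the norm and the trace of $C$. The right side of (3) is attained by flat spectra. The left side is approached when there are $o(m)$ leading eigenvalues and the remaining trace is spread over very small ones. If $\operatorname{tr}C=m\lambda_1$, the two sides differ by a factor of two.

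Several improvements of (1) are known. Maurer (2006b) treats other Schatten norms. Maurer and Pontil (2013) work with the larger trace-norm class and obtain, in our notation, the penalty

$$\frac{2\|T\|_{HS}}{\gamma\sqrt n}\left(\sqrt{\lambda_1}+5\sqrt{\frac{\ln(mn)+1}m}\right).$$

Maurer, Pontil and Romera-Paredes (2016) give bounds for general representations, and a lower bound for learners which treat the tasks separately. Yousefi et al. (2018) use the whole spectrum to estimate local Rademacher complexities. Results which are tight up to constant factors exist for single-task margin bounds (Grønlund, Kamma and Larsen 2020, Larsen and Schalburg 2025) and for the estimation of a shared subspace (Cai, Chakraborty and Kpotufe 2026). For a single task with Gaussian inputs, Zhou et al. (2022) obtain bounds with sharp constants. We know of no earlier result which identifies the multi-task penalty itself, by upper and lower bounds on the classification error whose ratio tends to one.

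Our lower bound has a definite scope. It applies to bounds which, like (1), hold for all multi-classifiers and measure the preprocessor by $\|T\|_{HS}$. It does not exclude better guarantees for particular algorithms, for other norms of $T$, or under information on the distribution beyond its covariance.

Section 2 collects properties of $\Lambda_m$. In Section 3 we show that $\Lambda_m$ limits how well a preprocessor can be aligned with any $m$ independent vectors, and that Gaussian vectors reach the limit. Sections 4 and 5 prove the upper and the lower bound, and Section 6 treats a signal in noise. The appendix contains an auxiliary proof and a table of notation.

## 2. The Edge of a Covariance Operator

We write $A\preceq B$ if $B-A$ is nonnegative, and we identify a scalar $t$ with the operator $tI$.

**Lemma 4** *Let $C\ne0$ be nonnegative and trace-class.*

*(i) $\Lambda_m(C)=\max\{\|(V+m^{-1/2})C^{1/2}\|_{HS}^2:\|V\|_{HS}\le1\}$.*

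*(ii) $\Lambda_m(aC)=a\Lambda_m(C)$ for $a>0$, and $0\preceq C'\preceq C$ implies $\Lambda_m(C')\le\Lambda_m(C)$.*

*(iii) The inequalities (3) hold, with equality on the right if all nonzero eigenvalues coincide.*

**Proof** Let $(e_j)$ be an eigenbasis of $C$ and put $x_j=\|Ve_j\|$, so that $\sum x_j^2\le1$. For $t>\lambda_1$, use $(x+y)^2\le x^2/\alpha+y^2/(1-\alpha)$ with $\alpha=\lambda_j/t$ in each term with $\lambda_j>0$. This gives

$$\|(V+m^{-1/2})C^{1/2}\|_{HS}^2\le\sum_j\lambda_j(x_j+m^{-1/2})^2\le t+\frac1m\sum_j\frac{t\lambda_j}{t-\lambda_j}.$$

Equality holds if $V$ is diagonal with entries $m^{-1/2}\lambda_j/(t-\lambda_j)$ and $\|V\|_{HS}=1$. A suitable $t$ exists, because this norm decreases continuously from $\infty$ to $0$ on $(\lambda_1,\infty)$. This proves (i), and (ii) follows.

For (iii), insert $1\le t/(t-\lambda_j)\le t/(t-\lambda_1)$ in (2). The resulting upper estimate is minimal at $t=\lambda_1+\sqrt{\lambda_1\operatorname{tr}C/m}$. ∎

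## 3. Aligning a Preprocessor with Independent Vectors

The largest eigenvalue of $m^{-1}\sum_lQ_{w_l}$ can be far above the Marchenko–Pastur edge when the vectors $w_l$ are sparse or heavy-tailed. The constraint $\|v^l\|\le1$, however, limits the influence of each task, and this allows us to reweight the vectors before taking the eigenvalue.

We choose the weights by a version of the barrier method of Batson, Spielman and Srivastava (2012). Randomized versions of this method appear in Srivastava and Vershynin (2013) and in Cohen, Musco and Pachocki (2016). For isotropic sums, Marcus, Spielman and Srivastava (2015) obtain a bound of the form of the right side of (3) without weights, but only with positive probability. Rebrova and Vershynin (2018) regularize matrices with iid entries under second moment assumptions, up to constant factors.

**Theorem 5** *Let $w_1,\dots,w_m$ be independent square-integrable random vectors in $H$, and let $S=m^{-1}\sum_lE[Q_{w_l}]$. Then*

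$$E\left[\Big(\sup_{\|T\|_{HS}\le1}\frac1m\sum_{l=1}^m\|Tw_l\|\Big)^2\right]\le\Lambda_m(S).$$

**Proof** Write $S_l=E[Q_{w_l}]$ and fix $t>\|S\|_\infty$. Starting from $B_0=m(t-S)$, define

$$A_l=B_{l-1}+S_l,\qquad D_l=1+\langle A_l^{-1}w_l,w_l\rangle,\qquad B_l=A_l-\frac{Q_{w_l}}{D_l}.$$

Direct multiplication shows that

$$B_l^{-1}=A_l^{-1}+A_l^{-1}Q_{w_l}A_l^{-1}.$$

By induction, all $A_l$ and $B_l$ are therefore positive with bounded inverse. Since $A_l$ depends only on $w_1,\dots,w_{l-1}$, we have, in the sense of quadratic forms,

$$\begin{aligned}E[B_l^{-1}\mid w_1,\dots,w_{l-1}]&=A_l^{-1}+A_l^{-1}S_lA_l^{-1}=2A_l^{-1}-A_l^{-1}B_{l-1}A_l^{-1}\\&=B_{l-1}^{-1}-(B_{l-1}^{-1}-A_l^{-1})B_{l-1}(B_{l-1}^{-1}-A_l^{-1})\preceq B_{l-1}^{-1}.\end{aligned}$$

Thus $E[B_l^{-1}]\preceq B_0^{-1}$ for every $l$. Now $A_l^{-1}\preceq B_{l-1}^{-1}$, and $w_l$ is independent of $B_{l-1}$. It follows that $E[D_l]\le1+\operatorname{tr}(S_lB_0^{-1})$, and hence

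$$\sum_lE[D_l]\le m+\operatorname{tr}\big(S(t-S)^{-1}\big). \tag{4}$$

The recursion also gives $\sum_lQ_{w_l}/D_l=B_0+mS-B_m\preceq mt$. For $\|T\|_{HS}\le1$, the Cauchy–Schwarz inequality yields

$$\Big(\sum_l\|Tw_l\|\Big)^2\le\Big(\sum_lD_l\Big)\sum_l\frac{\|Tw_l\|^2}{D_l}\le mt\sum_lD_l .$$

Take the supremum over $T$ and the expectation, use (4), divide by $m^2$ and minimize over $t$. ∎

For the lower bound we need more than a vector which nearly attains the edge. We need a subspace of many such vectors, on which almost all tasks have large projections. The construction uses two standard facts.

**Lemma 6** *Let $h_j$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $0\le a_j\le a$ with $\sum a_j\le A$. For $x>0$, with probability at least $1-2\cdot9^de^{-x}$,*

$$\Big\|\sum_ja_j(Q_{h_j}-I)\Big\|_\infty\le4\sqrt{aAx}+4ax .$$

**Proof** By Lemma 1 of Laurent and Massart (2000), the quadratic form at a fixed unit vector exceeds $2\sqrt{aAx}+2ax$ in absolute value with probability at most $2e^{-x}$. The sphere has a $1/4$-net with at most $9^d$ points, and the norm is at most twice the maximum over this net. ∎

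**Theorem 7** (Marchenko and Pastur 1967, see also Silverstein and Bai 1995) *For a sequence $m\to\infty$, let $(a_j)$ be uniformly bounded families of $O(m)$ nonnegative numbers such that $m^{-1}\sum_j\delta_{a_j}$ converges weakly to a finite measure $\nu$. Let $h_j$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $b\in\mathbb R$. Then the empirical eigenvalue distribution of $b+m^{-1}\sum_ja_jQ_{h_j}$ converges weakly in probability to a probability measure $\mu$. The transform $G(\zeta)=\int(\zeta-x)^{-1}d\mu(x)$ satisfies*

$$\zeta=b+\frac1{G(\zeta)}+\int\frac{x\,d\nu(x)}{1-xG(\zeta)}\qquad(\operatorname{Im}\zeta>0). \tag{5}$$

In the next statement, the integer $n\ge1$ serves only to specify how large the subspace must be. No relation between $m$ and the dimension is assumed.

**Theorem 8** *Consider a sequence of triples $(\Gamma,m,n)$, where $\Gamma$ is nonnegative and trace-class with $\Lambda_m(\Gamma)=1$. Suppose that the largest eigenvalue $\lambda$ of $\Gamma$ has multiplicity $k$, with $k/n\to\infty$. Let $g_1,\dots,g_m$ be independent with law $N(0,\Gamma)$.*

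*Along a subsequence there are integers $r$ with $r/(n\lambda)\to\infty$, and orthogonal projections $P$ of rank at most $r$ with range in the span of the $g_l$, such that*

$$\min_l\Pr\{\|Pg_l\|^2\ge\theta r\}\to1\qquad\text{for every }\theta\in(0,1).$$

*The projection $P$ depends only on the $g_l$ and on independent randomization.*

**Proof** In this proof, $\lambda_j$ denotes the eigenvalues of $\Gamma$. Define $U:\mathbb R^m\to H$ by $Ue_l=g_l$. Expansion in an eigenbasis of $\Gamma$ gives

$$M:=\frac1mU^*U=\frac1m\sum_j\lambda_jQ_{h_j}$$

with independent standard Gaussian $h_j\in\mathbb R^m$. By (3) we have $\lambda\le1$ and $k\lambda\le\operatorname{tr}\Gamma\le m$. Pass to a subsequence on which $\lambda\to\lambda_*$. We first choose $r$ so that the $r$-th largest eigenvalue of $M$ satisfies

$$\Pr\{\lambda_r(M)\ge\theta\}\to1\qquad\text{for every }\theta\in(0,1). \tag{6}$$

*The case $\lambda_*=0$.* By (3), $\operatorname{tr}\Gamma/m\to1$. Lemma 6 with $x=m/\sqrt\lambda$ shows that $\|M-I\|_\infty\to0$ in probability. We take $r=m$ and note that $r/(n\lambda)\ge k/n$.

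*The case $\lambda_*>0$.* Here $k=O(m)$ and $m\to\infty$. Take $r=\lfloor\sqrt{kn}\rfloor$, so that $r/n\to\infty$, $r/k\to0$ and $r/m\to0$. Fix $\theta$ and put $z=(1+\theta)/2$. Choose $a\in(0,\lambda_*)$ so small that $\beta=4\sqrt{3a}+12a$ satisfies

$$z+2\beta+\frac a{\lambda_*-a}<1. \tag{7}$$

It suffices to prove (6) along a further subsequence of any given subsequence. We may therefore assume that

$$\frac1m\sum_{\lambda_j\le a}\lambda_j\to\tau\le1\qquad\text{and}\qquad\frac1m\sum_{j>r,\ \lambda_j>a}\delta_{\lambda_j}\to\nu ,$$

where $\nu$ is a measure on $[a,\lambda_*]$ of mass at most $1/a$. Let $W$ be the matrix with columns $h_1,\dots,h_r$, and put

$$M'=\tau-2\beta+\frac1m\sum_{j>r,\ \lambda_j>a}\lambda_jQ_{h_j}.$$

Apply Lemma 6 with $x=3m$ to the terms with $\lambda_j\le a$. With probability tending to one, it gives

$$M\succeq M'+\frac\lambda mWW^*. \tag{8}$$

Let $\mu$ and $G$ be as in Theorem 7 for $M'$, with $b=\tau-2\beta$. If $\mu((\theta,\infty))>0$, then with probability tending to one a fixed positive fraction of the eigenvalues of $M'$ exceeds $\theta$, and (6) follows from $r=o(m)$.

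Suppose instead that $\mu((\theta,\infty))=0$. Then $G$ is positive and strictly decreasing on $(\theta,\infty)$. We claim that

$$\lambda_*G(z)>1. \tag{9}$$

If not, then $t=1/G(\zeta)>\lambda_*$ for every real $\zeta>z$, and (5) extends to such $\zeta$ by continuity. Use this $t$ in the definition of $\Lambda_m(\Gamma)=1$ and pass to the limit. The first $r$ terms contribute $o(1)$, so

$$1\le t+\int\frac{tx}{t-x}\,d\nu(x)+\frac{\tau t}{t-a}=\zeta+2\beta+\frac{\tau a}{t-a}\le\zeta+2\beta+\frac a{\lambda_*-a}.$$

As $\zeta\downarrow z$ this contradicts (7), which proves (9).

Condition (9) is the familiar criterion for a low-rank perturbation to produce outlying eigenvalues (Baik, Ben Arous and Péché 2005, Benaych-Georges and Nadakuditi 2011). Since our rank grows, we give the argument. Let $M''\preceq M'$ be obtained by lowering all eigenvalues above $\theta$ to $\theta$, and put $R=(z-M'')^{-1}$. Then $R$ is positive and independent of $W$, we have $R\preceq(z-\theta)^{-1}$, and $m^{-1}\operatorname{tr}R\to G(z)$ in probability.

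Condition on $R$, diagonalize it, and apply Lemma 6 in $\mathbb R^r$ with $x=3r$. Since $r\to\infty$ and $r/m\to0$,

$$\Big\|\frac\lambda mW^*RW-\lambda_*G(z)I\Big\|_\infty\to0\quad\text{in probability}.$$

By (9), with probability tending to one, the matrix

$$\frac\lambda mR^{1/2}WW^*R^{1/2}-I=R^{1/2}\Big(M''+\frac\lambda mWW^*-z\Big)R^{1/2}$$

has $r$ positive eigenvalues. Sylvester's law of inertia and (8) now give (6).

*The projection.* In both cases, let $F$ be the projection in $\mathbb R^m$ onto the span of $r$ leading eigenvectors of $M$, with ties resolved uniformly at random within eigenspaces. Let $P$ be the projection onto the range of $UF$. Since $F$ commutes with $U^*U$, we have $PU=UF$, and so

$$\|Pg_l\|^2=m\langle MFe_l,Fe_l\rangle\ge m\,\lambda_r(M)\,\|Fe_l\|^2 .$$

The law of $M$ is invariant under orthogonal conjugation, so $F$ is a uniformly distributed projection of rank $r$. In the first case $r=m$ and $m\|Fe_l\|^2/r=1$. In the second case $\|Fe_l\|^2$ has the Beta distribution with parameters $r/2$ and $(m-r)/2$, so $m\|Fe_l\|^2/r$ has mean one and variance at most $2/r\to0$. Together with (6), this proves the theorem. ∎

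## 4. Upper Bounds

Symmetrization would cost a factor of two, which we cannot afford. This factor has been removed for Gaussian inputs by Zhou et al. (2022), and for certain multiplier processes by Khribch and Chérief-Abdellatif (2026). We use the following tool, which is proved in the appendix.

**Lemma 9** *Let $Z_i^l$, for $l\le m$ and $i\le n$, be independent, where $Z_i^l$ has law $\mu^l$. Let $\Pi^l$ be independent Poisson point processes with intensities $n\mu^l$. Let $\mathcal F$ be a countable class of tuples $(f^1,\dots,f^m)$ with $f^l\in L_1(\mu^l)$, and let $\psi$ be nondecreasing and 1-Lipschitz. Then*

$$E\sup_{\mathcal F}\sum_{l,i}\Big(\psi(f^l(Z_i^l))-\int\psi\circ f^l\,d\mu^l\Big)\le\kappa_n\,E\sup_{\mathcal F}\sum_l\int f^l\,d(\Pi^l-n\mu^l).$$

For a fixed multi-classifier, let $\mathrm{er}_\gamma$ be the expectation of $\hat{\mathrm{er}}_\gamma$, so that $\mathrm{er}\le\mathrm{er}_\gamma$. Put

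$$\Psi_\rho=\sup_{\mathbf v,\ \|T\|_{HS}/\gamma\le\rho}\big(\mathrm{er}_\gamma(\mathbf v\circ T)-\hat{\mathrm{er}}_\gamma(\mathbf v\circ T)\big).$$

Let $C_{>j}$ be the operator obtained from $C$ by setting its $j$ largest eigenvalues to zero. The second part of the next theorem treats these directions separately, as is customary in localized bounds (see Yousefi et al. 2018).

**Theorem 10** *For every problem with total covariance $C$, every $\rho>0$ and every $j\ge1$,*

$$E[\Psi_\rho]\le\kappa_n\rho\sqrt{\frac{\Lambda_m(C)}n}, \tag{10}$$

$$E[\Psi_\rho]\le\kappa_n\rho\sqrt{\frac{\Lambda_m(C_{>j})}n}+\sqrt{\frac{j\ln(1+2n\rho\sqrt{\operatorname{tr}C})}{2n}}+\frac2n. \tag{11}$$

**Proof** Only $T/\gamma$ matters, so we set $\gamma=1$. By continuity, all suprema can be restricted to countable dense sets. Let $\mu^l$ be the law of $Z^l=Y^lX^l$, and define the independent vectors

$$w_l=\int z\,d(\Pi^l-n\mu^l)(z).$$

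The variance formula for Poisson sums gives $E[Q_{w_l}]=nE[Q_{Z^l}]=nE[Q_{X^l}]$. Apply Lemma 9 with $\psi=-\phi$ and $f^l(z)=\langle Tz,v^l\rangle$, and then Theorem 5. We obtain

$$mn\,E[\Psi_\rho]\le\kappa_nE\sup_{\|T\|_{HS}\le\rho}\sum_l\|Tw_l\|\le\kappa_n\rho\,m\sqrt{\Lambda_m(nC)},$$

which is (10).

For (11), let $F$ be the projection onto $j$ leading eigenvectors of $C$. Write

$$\langle Tz,v^l\rangle=\langle z,a^l\rangle+\langle T(I-F)z,v^l\rangle,\qquad a^l=FT^*v^l .$$

Each $a^l$ lies in a $j$-dimensional ball of radius $\rho$. For $\alpha=1/(n\sqrt{\operatorname{tr}C})$, this ball has an $\alpha$-net of size $N\le(1+2\rho/\alpha)^j$. Moving every $a^l$ to the net changes $\mathrm{er}_\gamma-\hat{\mathrm{er}}_\gamma$ by at most

$$\frac\alpha{mn}\sum_{l,i}\big(\|X_i^l\|+E\|X^l\|\big),$$

whose expectation is at most $2/n$.

Fix one of the $N^m$ tuples of net points and take the supremum over $T$ and $\mathbf v$ in the second summand. The fixed functions $\langle z,a^l\rangle$ contribute zero to the right side of Lemma 9. By the preceding argument, this supremum has expectation at most $\kappa_n\rho\sqrt{\Lambda_m(C_{>j})/n}$. It changes by at most $1/(mn)$ when one example is changed, so it is sub-Gaussian with variance proxy $1/(4mn)$ (McDiarmid 1998). Maximizing over the $N^m$ tuples therefore adds at most $\sqrt{m\ln N/(2mn)}$ to the expectation. ∎

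**Proof of Theorem 1** Let $N=mn$ and $\sigma=\kappa_n\sqrt{\Lambda_m(C)/n}$, and put $\rho_i=i/(N\sigma)$ for $1\le i\le N$. By (10), the bounded difference inequality and a union bound, with probability at least $1-\delta$,

$$\Psi_{\rho_i}\le\frac iN+\sqrt{\frac{\ln(N/\delta)}{2N}}\qquad\text{for all }i.$$

If $\sigma\|T\|_{HS}/\gamma>1$, there is nothing to prove. Otherwise we use the smallest $i$ with $\rho_i\ge\|T\|_{HS}/\gamma$. This gives the first assertion.

Now let the inputs lie in the unit ball, and let $V$ attain the maximum in Lemma 4 (i) for $C$. The variables $\xi_i^l=\|(V+m^{-1/2})X_i^l\|^2$ are independent and lie in $[0,4]$. Their average has expectation $\Lambda_m(C)$, and by Lemma 4 (i) it never exceeds $\Lambda_m(\hat C)$.

Independent nonnegative variables satisfy $\Pr\{\sum(E\xi-\xi)\ge x\}\le\exp(-x^2/(2\sum E\xi^2))$ (Maurer 2003). Here $\sum E\xi^2\le4N\Lambda_m(C)$, so with probability at least $1-\delta$,

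$$\Lambda_m(C)\le\Lambda_m(\hat C)+\sqrt{8\Lambda_m(C)\ln(1/\delta)/N}.$$

Solving for $\sqrt{\Lambda_m(C)}$ gives the second assertion. ∎

These estimates also explain the form of Theorem 2. By (11), a few large eigenvalues contribute little, however large they are. Some modification of the leading eigenvalues is therefore unavoidable in a lower bound.

Some restriction on the effective rank is also needed. If $\operatorname{tr}C/\lambda_1\ge Lmn$, then by (3) every multi-classifier with penalty at most one satisfies $\|T\|_{HS}^2\lambda_1/\gamma^2\le1/L$, and hence $\mathrm{er}_\gamma\ge1-L^{-1/2}$. The proof of Theorem 1 actually bounds $\mathrm{er}_\gamma$, so for large $L$ its right side cannot be much below one.

## 5. The Lower Bound

The distribution in Theorem 2 mixes three kinds of examples. A single direction classifies the first kind correctly and the second kind incorrectly. The third kind is Gaussian noise, shifted slightly to the wrong side. The projection of Theorem 8 will move almost all noise examples in the sample beyond the margin, while fresh noise examples remain misclassified.

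**Proof of Theorem 2** It suffices to obtain the conclusions with tolerance $\varepsilon/2$ when $p\ge\varepsilon/2$. Indeed, for smaller $p$ we can replace $(p,q)$ by $(\varepsilon/2,\min\{q,1-\varepsilon/2\})$.

Suppose that no $K$ works, and choose a counterexample $(C,m,n,p,q)$ for each $K$. We show that the conclusions hold for all large $K$ in a subsequence. All limits refer to $K\to\infty$, and $o_P$ denotes the corresponding order in probability. Fix $\eta>0$ with

$$2\eta<\frac\varepsilon2\qquad\text{and}\qquad\frac{\sqrt{1+\eta^2}}{1-2\eta}<1+\frac\varepsilon2. \tag{12}$$

*Normalization.* Let $u$ be a unit eigenvector of $C$ for $\lambda_1$. Put $\lambda=\lambda_{Kn}$ and $\Gamma=C^{[Kn]}-\lambda Q_u$. Then $\Gamma u=0$ and $\Gamma+\lambda_1Q_u\preceq C$. The largest eigenvalue of $\Gamma$ is $\lambda$, with multiplicity at least $Kn-1$.

The statement is invariant under a common rescaling of the inputs and the margin, so we may assume $\Lambda_m(\Gamma)=1$. The sum in (2) for $C^{[Kn]}$ has one more term than the sum for $\Gamma$, and this term already occurs at least $Kn-1$ times. Hence

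$$\Lambda_m(C^{[Kn]})\le1+\frac1{Kn-1}. \tag{13}$$

By (3) and the hypothesis on the trace, $1\le2\lambda_1(1+n/K)$. Since $n\ge K$, we get

$$n\lambda_1\ge K/4\to\infty. \tag{14}$$

*The distribution.* In each task let $Y$ be a uniform sign and let $X=YZ$, with $Z$ independent of $Y$. Then $YX=Z$ and $Q_X=Q_Z$, so only $Z$ needs to be specified. We first use

$$Z^\circ=\begin{cases}\sqrt{\lambda_1}\,u&\text{with probability }1-p-q,\\-\sqrt{\lambda_1}\,u&\text{with probability }q,\\g/\sqrt p-\eta\sqrt{\lambda_1}\,u,\quad g\sim N(0,\Gamma),&\text{with probability }p.\end{cases}$$

We have $E[Q_{Z^\circ}]\preceq\lambda_1Q_u+\Gamma\preceq C$. Boundedness and equality of the covariance will be arranged in the last step.

*The multi-classifier.* Suppose that task $l$ has $N_l$ examples of the third kind, with Gaussian parts $g_{l,i}$. Put

$$g_l=N_l^{-1/2}\sum_ig_{l,i},$$

and let $g_l$ be a fresh $N(0,\Gamma)$ vector if $N_l=0$. Conditionally on the kinds of all examples, the $g_l$ are independent with law $N(0,\Gamma)$. Under the same conditioning, the residuals $g_{l,i}-g_l/\sqrt{N_l}$ are centered Gaussian vectors with covariance at most $\Gamma$, independent of $(g_1,\dots,g_m)$.

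Pass to the subsequence of Theorem 8, and take $r$ and $P$ from there. Let $a_l=Pg_l/\|Pg_l\|$, with $a_l=0$ if $Pg_l=0$. The range of $P$ is orthogonal to $u$. Define

$$\gamma_0=\frac1p\sqrt{\frac rn},\qquad T=P+\frac{\gamma_0}{\eta\sqrt{\lambda_1}}Q_u,\qquad v^l=\frac{a_l+\eta u}{\sqrt{1+\eta^2}},\qquad\gamma=\frac{(1-2\eta)\gamma_0}{\sqrt{1+\eta^2}}.$$

By (14),

$$\|T\|_{HS}^2\le r+\frac r{\eta^2p^2n\lambda_1}=(1+o(1))\,r .$$

With (12) and (13), this gives for large $K$

$$\frac{\|T\|_{HS}}\gamma\sqrt{\frac{\Lambda_m(C^{[Kn]})}n}\le(1+o(1))\,p\,\frac{\sqrt{1+\eta^2}}{1-2\eta}\le p+\frac\varepsilon2. \tag{15}$$

*The two errors.* Consider the normalized score

$$s_l(z)=\frac{\sqrt{1+\eta^2}}{\gamma_0}\langle Tz,v^l\rangle=\frac{\langle a_l,z\rangle}{\gamma_0}+\frac{\langle u,z\rangle}{\sqrt{\lambda_1}}.$$

The margin loss vanishes if $s_l(z)\ge1-2\eta$, and the example is misclassified if $s_l(z)<0$. Examples of the first two kinds have scores $1$ and $-1$, respectively.

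Given the multi-classifier, the score of a fresh example of the third kind has mean $-\eta$ and variance at most

$$\frac{\lambda}{p\gamma_0^2}=\frac{pn\lambda}r\to0. \tag{16}$$

Chebyshev's inequality therefore gives $\mathrm{er}(\mathbf v\circ T)\ge p+q-o(1)$.

A training example of the third kind has score

$$\frac{\|Pg_l\|}{\sqrt r}\sqrt{\frac{pn}{N_l}}\;+\;\frac{\langle a_l,\ g_{l,i}-g_l/\sqrt{N_l}\rangle}{\gamma_0\sqrt p}\;-\;\eta .$$

Condition on the event that a given example is of this kind. Then $N_l-1$ is binomial with parameters $n-1$ and $p$, so $N_l/(pn)\to1$ in probability. By Theorem 8, the first term is at least $1-o_P(1)$. Given the kinds of the examples, the residual is independent of $a_l$, so the second moment of the second term is bounded by (16).

The score is thus at least $1-2\eta$ with probability tending to one, uniformly over the examples. By Markov's inequality, examples of the third kind contribute $o_P(1)$ to the empirical error. The proportion of examples of the second kind is $q+o_P(1)$. Hence

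$$\hat{\mathrm{er}}_\gamma(\mathbf v\circ T)\le q+o_P(1).$$

*Bounded inputs with covariance $C$.* Let $Z'=Z^\circ$ if $\|Z^\circ\|^2\le\operatorname{tr}C/\eta$, and let $Z'=0$ otherwise. By Markov's inequality, $\Pr\{Z'\ne Z^\circ\}\le\eta$. The operator

$$R=C-(1-\eta)E[Q_{Z'}]$$

is nonnegative and nonzero. Write $R=\sum_jb_jQ_{f_j}$ with orthonormal $f_j$, and let $Z''=\sqrt{\operatorname{tr}R/\eta}\,f_j$ with probability $b_j/\operatorname{tr}R$. Using an independent coin, let $Z$ equal $Z'$ with probability $1-\eta$ and $Z''$ with probability $\eta$. Then

$$E[Q_Z]=C,\qquad\|Z\|^2\le\frac{\operatorname{tr}C}\eta,\qquad\Pr\{Z\ne Z^\circ\}\le2\eta .$$

Apply this coupling independently to all examples, and keep the multi-classifier constructed from the $Z^\circ$-sample. For the problem defined by $Z$ it satisfies (15) and

$$\hat{\mathrm{er}}_\gamma(\mathbf v\circ T)\le q+2\eta+o_P(1),\qquad\mathrm{er}(\mathbf v\circ T)\ge p+q-2\eta-o(1).$$

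By (12), the $Z$-sample admits a multi-classifier with all three required properties, with probability tending to one. Since $1/\eta\le K$ eventually, this contradicts the choice of the counterexamples. ∎

The errors counted in this proof come from strictly negative scores, so the treatment of ties plays no role in Theorem 2.

**Proof of Corollary 3** The upper bound follows from (10), since $\Delta\le1$ and $\kappa_n\to1$.

For the lower bound, fix $\varepsilon$, take $K$ from Theorem 2, and put $b=\min\{1,\rho\sqrt{\Lambda_m(C^{[Kn]})/n}\}$. The inner supremum in the definition of $\Delta$ is nonnegative, as $T=0$ shows. If $b>\varepsilon$, apply Theorem 2 with $p=b-\varepsilon$ and $q=0$. The resulting multi-classifier has $\|T\|_{HS}/\gamma\le\rho$. Thus, whenever the hypotheses of Theorem 2 hold,

$$\Delta(C,m,n,\rho)\ge\min\left\{1,\ \rho\sqrt{\Lambda_m(C^{[Kn]})/n}\right\}-4\varepsilon. \tag{17}$$

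Along the given sequence they hold eventually. Moreover $C^{[Kn]}\succeq(\lambda_{Kn}/\lambda_1)C$, so $\Lambda_m(C^{[Kn]})/\Lambda_m(C)\to1$ by Lemma 4 (ii). Finally let $\varepsilon\to0$. ∎

## 6. An Example

Maurer (2006a, Section 7) mixes a homogeneous $d$-dimensional signal of amplitude $s$ with homogeneous noise in $k$ further dimensions. The total covariance is

$$C_s=\frac{s^2}dP_{\rm sig}+\frac{(1-s)^2}kP_{\rm noise},$$

where the two projections are mutually orthogonal and have ranks $d$ and $k$. The penalty (1) decreases with $k$ and $m$, but at $\|T\|_{HS}/\gamma=\rho$ it never falls below $2\rho s\,d^{-1/4}/\sqrt n$.

For small $d$ this spectrum has no flat top, so Corollary 3 does not apply. Our upper and lower bounds nevertheless meet.

**Theorem 11** *Fix $s\in(0,1)$, and let $d\ge1$, $k$ and $n$ vary so that $k/n\to\infty$ and $d\ln k/n\to0$. Then, uniformly in $m\ge1$ and $\rho>0$,*

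$$\Delta(C_s,m,n,\rho)=\min\left\{1,\ \frac{(1-s)\rho}{\sqrt n}\left(\frac1{\sqrt k}+\frac1{\sqrt m}\right)\right\}+o(1).$$

**Proof** The hypotheses imply $n\to\infty$ and $d=o(n)$. Let $C'=(1-s)^2P_{\rm noise}/k$. By Lemma 4 (iii),

$$\sqrt{\Lambda_m(C')}=(1-s)(k^{-1/2}+m^{-1/2}).$$

For the upper bound we may assume that the minimum is below one, so that $\rho\le\sqrt{nk}/(1-s)$. Eventually $(C_s)_{>d}=C'$. We apply (11) with $j=d$, and its last two terms are $O(\sqrt{d\ln k/n})=o(1)$.

For the lower bound, fix $\varepsilon$ and the corresponding $K$. Since $\operatorname{tr}C_s/\lambda_1\le d/s^2=o(n)$, the hypotheses of Theorem 2 eventually hold for all $m$. Also $d<Kn\le k$ eventually, so that $C_s^{[Kn]}\succeq C'$. Apply (17) and let $\varepsilon\to0$. ∎

The worst case here is taken over all problems with covariance $C_s$, including those in which signal and noise are dependent. To leading order, the signal eigenvalues do not contribute to it. The noise dimension and the number of tasks enter symmetrically, whereas the penalty (1) weighs $m$ against $\sqrt k$. Additional tasks therefore continue to reduce the leading term substantially until their number is comparable to the dimension of the noise.

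## Appendix

We prove Lemma 9. The first step follows the coordinatewise proof of the contraction principle (Ledoux and Talagrand 1991), with monotonicity taking the place of symmetry.

**Lemma 12** *Let $\xi_1,\dots,\xi_J$ be independent, integrable and centered. Let $\mathcal T\subset\mathbb R^J$ be finite, and let $\psi$ be nondecreasing and 1-Lipschitz. Then*

$$E\max_{t\in\mathcal T}\sum_j\xi_j\psi(t_j)\le E\max_{t\in\mathcal T}\sum_j\xi_jt_j .$$

**Proof** We remove $\psi$ from one coordinate at a time, conditioning on the other variables. It is enough to show that

$$E\max_i(b_i+\xi\psi(x_i))\le E\max_i(b_i+\xi x_i)$$

for finitely many real pairs $(b_i,x_i)$ and a centered $\xi$.

Among indices with the same value of $\psi(x_i)$, keep only one with the largest $b_i$. This preserves the left side and does not increase the right side. Let $i(\xi)$ be the first maximizer on the left. Adding the optimality inequalities at two values of $\xi$ shows that $\psi(x_{i(\xi)})$ is nondecreasing in $\xi$. Since $\psi$ is strictly increasing on the remaining points, $x_{i(\xi)}$ is nondecreasing too.

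The Lipschitz property now implies that $h(\xi)=x_{i(\xi)}-\psi(x_{i(\xi)})$ is nondecreasing. Therefore

$$E[\xi h(\xi)]=E[\xi(h(\xi)-h(0))]\ge0 .$$

Using the index $i(\xi)$ on the right side proves the claim. ∎

**Proof of Lemma 9** By monotone convergence, we may assume that $\mathcal F$ is finite.

We construct $\Pi^l$ from the sample. Draw an independent Poisson variable $N$ with mean $n$. If $N\le n$, keep a uniformly chosen set of $N$ of the examples of task $l$. Otherwise keep all of them and add $N-n$ fresh ones. Do this independently for all tasks. Since $E(N-n)_+=n\Pr\{N=n\}$, each example is kept with probability $1/\kappa_n$, and the expected number of fresh examples is $n(1-1/\kappa_n)$. Thus

$$E\big[\Pi^l-n\mu^l\ \big|\ \text{sample}\big]=\frac1{\kappa_n}\Big(\sum_i\delta_{Z_i^l}-n\mu^l\Big).$$

By Jensen's inequality, the left side of the lemma is at most

$$\kappa_nE\max_{\mathcal F}\sum_l\int\psi\circ f^l\,d(\Pi^l-n\mu^l).$$

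If all $f^l$ are simple functions, choose for each $l$ a finite partition on whose cells they are constant. The centered Poisson counts of the cells are independent, so Lemma 12 removes $\psi$. The general case follows by approximation in $L_1(\mu^l)$, because $E|\int h\,d(\Pi^l-n\mu^l)|\le2n\int|h|\,d\mu^l$. ∎

| Notation | Meaning | Section |
|---|---|---|
| $m$, $n$ | number of tasks, examples per task | 1 |
| $Q_x$ | the operator $z\mapsto\langle z,x\rangle x$ | 1 |
| $C$, $\hat C$ | total covariance and its empirical version | 1 |
| $\Lambda_m(C)$ | Marchenko–Pastur edge, equation (2) | 1 |
| $\kappa_n$ | $(1-n^ne^{-n}/n!)^{-1}$ | 1 |
| $C^{[j]}$ | $C$ with its eigenvalues capped at $\lambda_j$ | 1 |
| $C_{>j}$ | $C$ with its $j$ largest eigenvalues set to zero | 4 |
| $\mathrm{er}$, $\hat{\mathrm{er}}_\gamma$, $\mathrm{er}_\gamma$ | error, empirical and expected margin error | 1, 4 |
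| $\Delta(C,m,n,\rho)$ | worst-case expected estimation error | 1 |
| $\Psi_\rho$ | largest deviation of the margin error | 4 |
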